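\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rran}{\rho_{\mathrm{ran}}}
\newcommand{\Ex}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Limits to the Bounds for Optimal Partitioning with Equal Claims Based on Few Efficient Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely the optimal partition value of $n$ nonatomic probability measures, with equal claims, can be bounded from the value vectors of $m$ partitions that maximize adaptively chosen weighted sums. For $m\le n/(8\ln n)$, the best worst-case ratio between deterministic upper and lower bounds is $n\,m^m/(m+1)^{m+1}$, up to an additive error of at most $4$. An extension of the inequality of Elton, Hill and Kertz (1986) attains it. For randomized bounds that may fail with probability $1/3$, and $52\ln^3(2n)\le m\le n$, the best ratio is $\sqrt{n/m}$ up to logarithmic factors.
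\end{abstract}

\section{Introduction}

Let $\mu_1,\ldots,\mu_n$, $n\ge2$, be nonatomic probability measures on a measurable space $(C,\mathcal C)$, with densities $f_1,\ldots,f_n$ with respect to a finite measure $\eta$. We call such a family an \emph{instance}. Put $N=\{1,\ldots,n\}$ and write $\mathscr P$ for the collection of measurable partitions $(A_1,\ldots,A_n)$ of $C$.

\begin{defin}
Given positive claims $\alpha_1,\ldots,\alpha_n$ with unit sum, the $\alpha$-optimal value is
\[
v^\alpha=\sup\Big\{\min_{i\in N}\frac{\mu_i(A_i)}{\alpha_i}:(A_1,\ldots,A_n)\in\mathscr P\Big\}.
\]
For $\alpha=(1/n,\ldots,1/n)$ we denote it by $v$.
\end{defin}

In the language of fair division, $C$ is a cake and $\mu_i$ records the tastes of agent $i$. The number $v\in[1,n]$ is the largest multiple of the proportional share $1/n$ that all the agents can obtain together. Claims are equal throughout, except in Corollary \ref{cor_claims}.

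The classical estimates for $v$ start from a partition that maximizes $\sum_i\mu_i(A_i)$. If $K$ is this maximum, Elton, Hill and Kertz \cite{ehk86} proved that
\begin{equation}\label{ehk}
\frac{n}{n+1-K}\le v\le K .
\end{equation}
Legut \cite{l88} sharpened the left side by using the individual values $\mu_i(A_i)$. Dall'Aglio and Di Luca \cite{dd13} took several partitions, each maximizing a different weighted sum. Their upper bound comes from the supporting hyperplanes at the corresponding value vectors, and their lower bound from the convex hull of at most $n$ such vectors. They select the weights at random or by the subgradient method of \cite{dd11}, where the question of computational efficiency is left open. Neither work says how good the bounds from $m$ partitions can be made, or whether arguments other than convexity would extract more from the same data.

Our purpose is to answer these questions, in the worst case, when $m$ is small compared with $n$. We measure a pair of bounds by the ratio of the upper to the lower one, and we set
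\[
c_m=\frac{m^m}{(m+1)^{m+1}}=\max_{0\le\lambda\le1}\lambda(1-\lambda)^m .
\]
The sequence $mc_m$ increases from $1/4$ to $1/e$. In Section 2 we show that no deterministic choice of $m$ weight vectors, followed by any reasoning on the resulting values, guarantees a ratio below $c_mn-1$. Convexity alone guarantees $c_mn+4$ when $m\le n/(8\ln n)$. In Section 3 we allow random weights and a probability of error. For $52\ln^3(2n)\le m\le n$ the best ratio then lies between constant multiples of $\sqrt{n/(m\ln n)}$ and $\sqrt{n/m}\,\ln n$.

Several of our tools are borrowed. The weights in Section 2 follow a multiplicative rule, as in the algorithms for fractional covering of Plotkin et al.\ \cite{pst95} and Young \cite{y95}. Building an instance while the questions are being asked is the method of Nemirovski and Yudin \cite{ny83}. Klein and Young \cite{ky15} bounded from below the number of weighted optimizations needed to solve general packing and covering problems within $1+\varepsilon$, for algorithms that return a convex combination of the answers; see also \cite{dk26} on the oracle complexity of such problems. Here the hard instances must be cakes, and only a value has to be estimated. The order $\sqrt{n/m}$ appears in the work of Charikar et al.\ \cite{ccmn00} on counting the distinct entries of a list from a sample, and the Appendix adapts the moment matching used for that kind of problem in \cite{rrss09,wy19}. These results do not apply directly, because a single weighted partition depends on all the agents.

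We work with the partition range
\[
\mathcal R=\{(\mu_1(A_1),\ldots,\mu_n(A_n)):(A_1,\ldots,A_n)\in\mathscr P\},
\]
which contains the unit vectors $e^1,\ldots,e^n$. A \emph{weight vector} is a nonzero $\beta\in\R^n_+$. We write $|\beta|=\sum_i\beta_i$ and $g(\beta)=\sup_{x\in\mathcal R}\beta\cdot x$. The indicator vector of $S\subseteq N$ is $\one_S$, and inequalities between vectors hold coordinatewise.

\begin{prop}[see \cite{ds61,lw88,d01}]\label{prop_known}
The set $\mathcal R$ is compact and convex. We have $g(\beta)=\int_C\max_i\beta_if_i\,d\eta$, and a partition attains $g(\beta)$ exactly when almost every point goes to an agent whose weighted density is largest there. Furthermore,
\begin{equation}\label{dual}
v=\min_\beta\frac{n\,g(\beta)}{|\beta|}.
\end{equation}
\end{prop}

\begin{defin}
Following \cite{dd13}, an \emph{efficient value vector (EVV)} for $\beta$ is the vector $(\mu_i(A_i))_{i\in N}$ of a partition attaining $g(\beta)$. We agree that agents of weight zero receive the empty set. The set of all EVVs for $\beta$ is $E(\beta)$.
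\end{defin}

\begin{defin}
An \emph{$m$-step procedure} chooses up to $m$ weight vectors, one at a time, and after each choice is told one EVV for it. It has no other access to the instance. It then returns numbers $\lv$ and $\uv$. A deterministic procedure has \emph{ratio} $\rho$ if
\begin{equation}\label{goal}
\lv\le v\le\uv\le\rho\,\lv
\end{equation}
for every instance and every selection of the answers. A randomized procedure has ratio $\rho$ if, in each of these cases, \eqref{goal} holds with probability at least $2/3$. The infima of the two kinds of ratio are $\rdet(n,m)$ and $\rran(n,m)$.
\end{defin}

Procedures are assumed measurable. Our lower estimates for $\rdet$ and $\rran$ hold even if the procedure is shown the whole set $E(\beta)$, so they do not depend on how ties among agents of positive weight are broken.

\section{The main result}

We begin with a condition under which an answer carries no information about some of the agents. For $S\subseteq N$, let $\beta^S$ be $\beta$ with the entries outside $S$ replaced by zero. The set $E(\beta^S)$ depends only on $\beta$ and on the densities of the agents in $S$.

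\begin{lem}\label{lem_dom}
Suppose that, whenever $h\notin S$ and $\beta_hf_h(x)>0$, some $i\in S$ has $\beta_if_i(x)>\beta_hf_h(x)$. Then $E(\beta)=E(\beta^S)$.
\end{lem}

\begin{proof}
The largest weighted density is the same for $\beta$ and $\beta^S$, so $\beta^S\ne0$ and $E(\beta^S)\subseteq E(\beta)$. In a partition attaining $g(\beta)$, the agents outside $S$ receive, up to null sets, only points where all the weighted densities vanish. Handing their pieces to a member of $S$ with positive weight leaves the EVV unchanged. This gives the other inclusion.
\end{proof}

The first part of the next theorem iterates \eqref{ehk}. The second part limits what any other method can do.

\begin{teo}\label{teo_main}
Let $n\ge2$ and $m\ge1$, and let the claims be equal.
\begin{enumerate}[(i)]
\item Put $\beta^1=\one_N$. For $t=1,\ldots,m$ take any $u^t\in E(\beta^t)$ and set
\[
\beta_i^{t+1}=\beta_i^t(1-u_i^t),\qquad i\in N,
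\]
stopping early if $\beta^{t+1}=0$. Let $\uv$ be the least of the numbers $n\,\beta^t\cdot u^t/|\beta^t|$. Then
\begin{equation}\label{iterated}
\max_{1\le t\le m}\ \frac{n}{t+n(1-\uv/n)^t}\le v\le\uv .
\end{equation}
\item No deterministic $m$-step procedure has a ratio below $c_mn-1$, even if it is shown $E(\beta)$ at each step.
\end{enumerate}
\end{teo}

\begin{proof}
In $(i)$, the right inequality follows from \eqref{dual}. For each step $t$ that is carried out,
\[
|\beta^{t+1}|=|\beta^t|-\beta^t\cdot u^t\le(1-\uv/n)\,|\beta^t| ,
\]
so $|\beta^{t+1}|\le n(1-\uv/n)^t$. The weights lie in $[0,1]$ and satisfy $\sum_{k\le t}\beta_i^ku_i^k+\beta_i^{t+1}=1$. Hence
\[
\sum_{k\le t}u^k+\sum_{i\in N}\beta_i^{t+1}e^i\ge\one_N .
\]
Divided by $t+|\beta^{t+1}|$, the left side is a convex combination of points of $\mathcal R$. Therefore $v\ge n/(t+|\beta^{t+1}|)$, which gives the $t$-th term of \eqref{iterated}. If the process stops early after step $t_0$, then $v\ge n/t_0$, and this covers the terms with $t>t_0$.

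For $(ii)$ we may assume $c_mn>2$, since every ratio is at least one. Put $\lambda=1/(m+1)$ and $n_1=n$. Define
\[
k_t=\lceil\lambda n_t\rceil,\qquad n_{t+1}=n_t-k_t\qquad(1\le t\le m),
\]
and finally $k_{m+1}=n_{m+1}$ and $n_{m+2}=0$. Write $a_t=\lambda n_t$. For $t\le m$ we have $k_t\le a_t+1$, so $a_{t+1}+1\ge(1-\lambda)(a_t+1)$. It follows that
\begin{equation}\label{at}
a_t\ge\lambda(1-\lambda)^mn-1=c_mn-1>1\qquad(1\le t\le m+1).
\end{equation}
Thus $k_1,\ldots,k_{m+1}$ are positive integers with sum $n$, and the $a_t$ decrease. Choose
\[
1>\gamma_1>\cdots>\gamma_{m+1}=\gamma\ge1/a_{m+1}.
\]

The cake is $[0,a_1]\times[0,1]$ with Lebesgue measure. For $t\le m+1$ and $1\le j\le k_t$, let $I_{tj}\subseteq[0,1]$ be an interval of length $1/(\gamma_ta_t)$ containing $[(j-1)/k_t,j/k_t]$. It exists because $1\le\gamma_ta_t\le k_t$. Let $\varphi_{tj}$ be the probability density equal to $\gamma_t$ on $[0,a_t]\times I_{tj}$ and to zero elsewhere.

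We attach densities to the agents while the procedure runs. An agent without a density is \emph{free}. When $\beta^t$ is chosen, $n_t$ agents are free. We give $\varphi_{t1},\ldots,\varphi_{tk_t}$ to the $k_t$ free agents of largest weight. Then we answer $E((\beta^t)^S)$, where $S$ is the set of agents that are no longer free. We may assume that the procedure uses all $m$ steps.

This answer is correct provided that each agent $h$ still free is later given some $\varphi_{t'j}$ with $t'>t$. Indeed, if $\beta_h^tf_h(x)>0$, then $x\in[0,a_t]\times[0,1]$. One of the $k_t$ agents just selected, say $i$, has $f_i(x)=\gamma_t$, and so
\[
\beta_i^tf_i(x)\ge\beta_h^t\gamma_t>\beta_h^tf_h(x).
\]
Lemma \ref{lem_dom} then shows that the answer equals $E(\beta^t)$.

After the last step we complete the instance in two ways. In the first, the free agents get $\varphi_{m+1,1},\ldots,\varphi_{m+1,k_{m+1}}$. The rectangles
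\[
(a_{t+1},a_t)\times\big((j-1)/k_t,\ j/k_t\big)
\]
are disjoint, and each has area $\lambda$. Giving each to the owner of the corresponding $\varphi_{tj}$ shows that $v\ge\gamma\lambda n$. In the second completion all the free agents get $\varphi_{m+1,1}$. Then $n_{m+1}$ agents have the same measure, and $v\le n/n_{m+1}$.

The procedure returns the same bounds on both instances, so its ratio is at least $\gamma\lambda n_{m+1}=\gamma a_{m+1}$. Since $\gamma$ may be arbitrarily close to one, \eqref{at} completes the proof.
\end{proof}

\begin{rem}
For $m=1$, \eqref{iterated} is \eqref{ehk}. For general $m$ its upper bound is the one in \cite[Theorem 1]{dd13}. Its lower bound uses the convex hull of the EVVs and the points $e^i$, as in \cite{l88,dd13}, except that the convex combination may dominate a point of the diagonal instead of lying on it.
\end{rem}

The two parts of the theorem nearly meet.

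\begin{cor}\label{cor_det}
For all $n\ge2$ and $m\ge1$,
\[
c_mn-1\le\rdet(n,m)\le\max\{c_mn,\,2\ln n\}+4 ,
\]
and the bounds \eqref{iterated} achieve the right side. In particular, $\rdet(n,m)\le c_mn+4$ if $m\le n/(8\ln n)$.
\end{cor}

\begin{proof}
Let $\lambda=\uv/n\in(0,1]$ and $\tau=\lambda m$. The ratio of the bounds in \eqref{iterated} is the minimum over $1\le t\le m$ of
\[
F(t)=\lambda t+\lambda n(1-\lambda)^t .
\]
If $\tau\le4$, then $F(m)\le4+c_mn$. If $\tau\ge\ln n$, then $t=\lceil\lambda^{-1}\ln n\rceil$ is at most $m$, and $F(t)\le\ln n+2$. If $4<\tau<\ln n$, the inequality $n/m\le4c_mn$ gives
\[
F(m)\le\tau+\frac nm\,\tau e^{-\tau}\le\ln n+16e^{-4}c_mn\le\max\{c_mn,\,2\ln n\}.
\]
The last assertion also follows from $n/m\le4c_mn$.
\end{proof}

\begin{example}
For $n=27$ and $m=2$ the construction fixes $9$ densities at the first step and $6$ at the second. Twelve agents remain free. Depending on their densities, $v$ is at least $9\gamma$ or at most $9/4$, so two EVVs cannot guarantee a ratio below $4$. For $n=10^4$, Corollary \ref{cor_det} gives the following intervals.
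\[
\begin{array}{c|cccc}
m&1&2&10&100\\ \hline
\rdet(n,m)&[2499,2504]&[1480,1486]&[349,355]&[35,41]
\end{array}
\]
\end{example}

\section{Improving the bounds by sampling}

Random weights made slow progress in the numerical example of \cite{dd13}. We first show that they cannot beat the order $n/m$, for $m\ge\ln n$, as long as the bounds must be certain. Afterwards we allow a probability of error.

We use two forms of Chernoff's inequality \cite[Theorem 1.1]{dp09}. If $Z$ is a sum of independent variables with values in $[0,1]$, then
\begin{equation}\label{chernoff}
\Pr(Z\le\tfrac12\Ex Z)\le e^{-\Ex Z/8},\qquad \Pr(Z\ge z)\le2^{-z}\quad\text{for }z\ge6\,\Ex Z .
\end{equation}

\begin{prop}\label{prop_sure}
Suppose that a randomized $m$-step procedure always returns $0<\lv\le v\le\uv$. Let $w=\lfloor n/(32(m+\ln n))\rfloor$. For some instance and some selection of the answers, $\uv/\lv\ge w/12$ with probability at least $3/4$.
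\end{prop}

\begin{proof}
Assume $w\ge1$. The cake consists of $w$ unit intervals. Each agent has the uniform density on one of them, chosen uniformly and independently. Given $\beta$, order the agents of positive weight by decreasing weight, breaking ties by index. For each interval, ask them in this order whether they value it, and give it to the first who does, if there is one. The replies determine an EVV.

Given the past, each agent's interval is uniform among those not yet excluded for that agent. A question about the first interval, put to an agent for whom it is not excluded, therefore gets a positive reply with conditional probability at least $1/w$. There are at most $m$ such positive replies, so the expected number of these questions is at most $mw$. The first interval is excluded only by such a question, or by one of the at most $mw$ positive replies about other intervals. The expected number of agents for whom it is excluded is thus at most $2mw\le n/16$.

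With probability at least $7/8$, then, at least $n/2$ agents could be placed on the first interval without changing any reply. That instance has value at most $2$, so $\lv\le2$. By \eqref{chernoff}, with probability at least $1-w2^{-6n/w}\ge7/8$ no interval is actually valued by more than $6n/w$ agents, and then $\uv\ge v\ge w/6$. Averaging over the instances proves the claim.
\end{proof}

From now on $\ell=\ln(2n)$. The next procedure only uses weights $\one_B$, that is, Legut's partition for a coalition $B$. The difficulty in the constructions above is that a few agents take all the value. The proof shows that, inside a random sample, enough value remains after each agent's share is capped at a low level.

\begin{teo}\label{teo_up}
Let the claims be equal and let $\rho\ge48\ell$. There is a randomized procedure that uses at most
\[
1728\,\ell^2\,\frac{n}{\rho^2}+26\,\ell^3
\]
EVVs and satisfies \eqref{goal} with probability at least $1-n^{-2}$. Consequently,
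\[
\rran(n,m)\le60\,\ell\,\sqrt{n/m}\qquad\text{for }52\ell^3\le m\le n .
\]
\end{teo}

\begin{proof}
Put $p=48\ell/\rho\le1$. For $0<r\le n$ let
\[
\lambda=r/n,\qquad\kappa=6p+6\lambda\ell,\qquad T=\lceil2\kappa\ell/\lambda\rceil\le3\kappa\ell/\lambda .
\]
The \emph{test at level $r$} draws a set $S$ that contains each agent independently with probability $p$. It keeps the sum $U$ of the EVVs it has received, initially zero. While the set $B=\{i\in S:U_i<\kappa\}$ is nonempty, it asks for an EVV for $\one_B$. It accepts if $B$ is empty after at most $T$ steps, and otherwise stops and rejects. We show that, except with probability $(2n)^{-3}$, it accepts if $v\ge r$ and rejects if $v\le2r/\rho$.

Suppose $v\ge r$. Fix a partition with $\mu_j(A_j^*)\ge\lambda$ for every $j$, and put $M_{ij}=\min\{\mu_i(A_j^*),\lambda\}$. The sum $\sum_{j\in S}M_{ij}/\lambda$ has mean at most $p/\lambda$. By \eqref{chernoff}, except with probability $n2^{-6\ell}\le(2n)^{-3}$,
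\begin{equation}\label{rows}
\sum_{j\in S}M_{ij}\le\kappa\qquad\text{for all }i\in N .
\end{equation}
We claim that \eqref{rows} implies
\begin{equation}\label{capped}
\sum_{i\in B}\min\{u_i,\kappa\}\ge\lambda|B|\qquad\text{for all }\emptyset\ne B\subseteq S,\ u\in E(\one_B).
\end{equation}
Let $W=\{i\in B:u_i>\kappa\}$, and let $\psi$ be the positive part of $\max_{i\in B}f_i-\sum_{i\in W}f_i$. Consider a partition that yields $u$. Almost everywhere on the piece of $i\in B$ we have $\psi\le f_i$, and $\psi=0$ if $i\in W$. Therefore
\begin{align*}
\sum_{i\in B\setminus W}u_i&\ge\int_C\psi\,d\eta\ge\sum_{j\in B}\int_{A_j^*}\psi\,d\eta
\ge\sum_{j\in B}\Big(\lambda-\sum_{i\in W}\mu_i(A_j^*)\Big)_+\\
&\ge\sum_{j\in B}\Big(\lambda-\sum_{i\in W}M_{ij}\Big)\ge\lambda|B|-\kappa|W| .
\end{align*}
Adding $\kappa|W|$ gives \eqref{capped}.

Now follow $\Phi=\sum_{i\in B}(2\kappa-U_i)$ during the test. While $B$ is nonempty, $\kappa<\Phi\le2\kappa|B|$. At each step the term of $i\in B$ either falls by $u_i$ or disappears, and a term that disappears exceeds $\kappa$. By \eqref{capped}, $\Phi$ falls by at least $\lambda|B|\ge\lambda\Phi/(2\kappa)$. After $T$ steps $\Phi\le2\kappa ne^{-\ell}=\kappa$, so $B$ is empty and the test accepts.

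Suppose instead that $v\le2r/\rho$. Let $\beta$ attain the minimum in \eqref{dual} and put $y=\beta/g(\beta)$. Then $|y|=n/v$ and $y\cdot x\le1$ on $\mathcal R$. Taking $x=e^i$ gives $y_i\le1$. The variable $Y=\sum_{i\in S}y_i$ has mean
\[
\Ex Y=pn/v\ge24\ell/\lambda\ge24\ell .
\]
If the test accepts, then $\kappa Y\le y\cdot U\le T$, so $Y\le3\ell/\lambda\le\frac12\Ex Y$. By \eqref{chernoff} this has probability at most $e^{-3\ell}=(2n)^{-3}$.

The procedure runs the test at the levels $\rho,2\rho,4\rho,\ldots$ that do not exceed $n$. If no test accepts, it returns $\lv=1$ and $\uv=\rho$. Otherwise it returns $\lv=2r/\rho$ and $\uv=2r$, where $r$ is the largest accepted level. There are at most $\log_2(2n)$ tests, so with probability at least $1-n^{-2}$ all of them behave as described, and then \eqref{goal} holds.

The test at level $r$ takes at most $18\ell pn/r+18\ell^2$ steps. The total is at most $36\ell pn/\rho+18\ell^3/\ln2$, which is within the stated number. For the last assertion take $\rho=60\ell\sqrt{n/m}$.
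\end{proof}

The square root cannot be improved. To show this we mix the agents with \emph{blockers}, whose presence makes an EVV no more informative than a small sample of the densities. We then give the other agents tastes that a small sample cannot assess.

\begin{teo}\label{teo_low}
There is an absolute constant $c>0$ such that, for equal claims,
\[
\rran(n,m)\ge c\,\sqrt{\frac{n}{m\ln n}}\qquad\text{for all }n\ge2,\ m\ge\ln n .
\]
This holds even if the procedure is shown $E(\beta)$ at each step.
\end{teo}

\begin{proof}
Put
\[
s=64m,\qquad L=\lceil4\log_2n\rceil,\qquad w=\Big\lfloor\sqrt{\frac{n}{12sL}}\Big\rfloor,\qquad\xi=\frac{w}{4n},\qquad J=n^2 .
\]
Every ratio is at least one. It is therefore enough to exclude ratios below $w/1792$ when $w\ge2$ and $n$ exceeds an absolute constant. ``With high probability'' will mean with probability $1-O(1/n)$, the implied constant being absolute.

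We have $L\le s$ and $48sL\xi\le1/w\le1/2$. Lemma \ref{lem_mom} in the Appendix provides laws $P$ and $Q$ on $[0,1]$ with
\begin{equation}\label{PQ}
P(\{\xi\})\ge\tfrac12,\qquad\int x\,dP\le L\xi,\qquad Q((0,1])\le\frac1w ,
\end{equation}
such that $s$ tosses of a coin whose bias is drawn from $P$, or from $Q$, have laws at total variation distance at most $2^{-L}\le n^{-4}$.

\medskip\noindent\emph{The random instance.}
Split the agents into $w$ groups of sizes $\lfloor n/w\rfloor$ or $\lceil n/w\rceil$. These sizes lie between $s$ and $1/(2\xi)$. Let $C_0$ be the disjoint union of a common interval of length $1-1/w$ and of one unit interval for each group. A group's interval consists of a \emph{reserve} of length $1/2$ and of $J$ \emph{slots} of length $1/(2J)$.

The slots receive independent biases, drawn either all from $P$ or all from $Q$. Given the biases, the following choices are independent. Each agent is a \emph{blocker} or is \emph{ordinary}, with equal probabilities. Each agent also \emph{marks} each slot of its group with probability equal to the bias of that slot. The kind and the marks of an agent form its \emph{record}.

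The record of agent $i$ determines a set $D_i\subseteq C_0$ of length one. For a blocker, $D_i$ is the interval of its group. For an ordinary agent, $D_i$ consists of the common interval, the slots it marked, and the initial segment of its group's reserve that brings the length to one. If the marked slots have total length above $1/w$, the marks are ignored in forming $D_i$.

The cake is made of two copies of $C_0$. Let $\theta_1,\ldots,\theta_n$ be uniform on $[1/3,2/3]$, independent of each other and of everything else. Agent $i$ has density $\theta_i$ on the first copy of $D_i$, density $1-\theta_i$ on the second, and zero elsewhere. The only purpose of the $\theta_i$ is to remove ties.

\medskip\noindent\emph{The value under $P$.}
Fix an agent. The number of slots it marks is a sum of independent indicators with mean at most $JL\xi\le J/(48w)$. By \eqref{chernoff} it is below $2J/w$ except with probability $2^{-2n}$, and then the marks are not ignored.

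Each slot of the group is marked by this agent alone with probability at least $\frac12\xi(1-\xi)^{1/(2\xi)}\ge\xi/4$, independently of the other slots. Except with probability $e^{-J\xi/32}\le e^{-n/64}$, there are at least $J\xi/8$ such slots, of total length at least $\xi/16$.

With high probability both statements hold for all agents. In both copies, give each ordinary agent the slots that it alone marked, and divide each reserve equally among the blockers of its group. Everyone gets at least $\xi/16$. Hence
\begin{equation}\label{good}
v\ge w/64\qquad\text{with high probability under }P .
\end{equation}

\medskip\noindent\emph{The value under $Q$.}
By \eqref{PQ}, the expected number of slots with positive bias, over all groups, is at most $J$. With high probability there are at most $6J$ of them, of total length at most $3$, and the set $B$ of ordinary agents has at least $n/4$ members. The sets $D_i$, $i\in B$, lie in the union of these slots, the common interval, and $w$ initial segments of length $1/w$. This union has length at most $5$, so $g(\one_B)\le2\cdot\frac23\cdot5<7$. By \eqref{dual},
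\begin{equation}\label{bad}
v\le28\qquad\text{with high probability under }Q .
\end{equation}

\medskip\noindent\emph{Answering from few records.}
Fix a randomized $m$-step procedure. We describe a simulator that knows all the $\theta_i$ and learns a record only by \emph{opening} it. When the procedure chooses $\beta$, the simulator makes two \emph{scans} in each group. The first scan goes through the unopened agents by decreasing $\beta_i\theta_i$, with ties broken by index. It opens them until a blocker and an ordinary agent have both appeared in this scan. The second scan does the same with $\beta_i(1-\theta_i)$. The simulator then answers $E(\beta^S)$, where $S$ is the set of all agents opened so far. It gives up if it needs more than $s$ records from one group.

We check that, almost surely, an agent $h$ that remains unopened and has $\beta_h>0$ is tied with no other agent in either order. Fix the step, and fix one of the finitely many possible sequences of sets opened at the earlier steps, none containing $h$. With these sets fixed, the earlier answers, and hence $\beta$, are functions of variables other than $\theta_h$. Conditionally on those variables, each of the equations
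\[
\beta_h\theta_h=\beta_i\theta_i,\qquad\beta_h(1-\theta_h)=\beta_i(1-\theta_i)\qquad(i\ne h)
\]
has probability zero when $\beta_h>0$. A finite union proves the assertion.

In each copy, therefore, such an agent $h$ is strictly preceded by an opened blocker $i$ and an opened ordinary agent $i'$ of its group. Since $D_h\subseteq D_i\cup D_{i'}$, Lemma \ref{lem_dom} applies. Thus, unless it gives up, the simulator almost surely reproduces the true run of the procedure.

\medskip\noindent\emph{Comparing the two laws.}
Given the biases, the records are independent, identically distributed within each group, and independent of the $\theta_i$ and of the procedure's randomness. The choice of the next agent to open does not depend on unopened records. The simulation thus keeps its law if a list of $s$ records is drawn in advance for each group, and each newly opened agent takes the next record on its group's list.

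Cut a list into $32m$ consecutive pairs. Once both records of a pair of different kinds have been opened, some scan has ended at one of them. A group undergoes at most $2m$ scans, so the simulator can give up there only if fewer than $2m$ pairs are of different kinds. Their expected number is $16m$. By \eqref{chernoff}, the probability of giving up is at most $we^{-2m}\le1/n$.

The lists consist of the kinds, whose law is the same under $P$ and $Q$, and of one string of $s$ coin tosses for each of the $wJ\le n^3$ slots. All these components are independent. The two laws of the lists are therefore at total variation distance at most $n^3\cdot n^{-4}=1/n$. Adding the two probabilities of giving up, the laws of the procedure's true output under $P$ and $Q$ are at distance at most $3/n$.

Suppose that the procedure has ratio $\rho<w/1792$, and consider the event $\uv\ge w/64$. By \eqref{good} its probability under $P$ is at least $2/3-O(1/n)$. Under $Q$, \eqref{goal} and \eqref{bad} give $\uv\le28\rho<w/64$, so its probability is at most $1/3+O(1/n)$. For large $n$ this is a contradiction.
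\end{proof}

\begin{rem}
Theorems \ref{teo_up} and \ref{teo_low} differ by a factor of order $(\ln n)^{3/2}$, which we have not been able to remove. The constants have not been optimized, and Theorem \ref{teo_up} improves on Corollary \ref{cor_det} only for very large $n$.
\end{rem}

Finally, unequal claims are harder than equal ones by at most logarithmic factors.

\begin{cor}\label{cor_claims}
Let $q=\lceil\log_2n\rceil$. For any positive claims $\alpha$, at most $qm$ EVVs give deterministic bounds for $v^\alpha$ with ratio
\[
(2q+2)\big(\max\{c_mn,2\ln n\}+4\big).
\]
If $52\ell^3\le m\le n$, the same number gives bounds with ratio $(2q+2)\,60\ell\sqrt{n/m}$ that hold with probability at least $2/3$.
\end{cor}

\begin{proof}
For $d\in\R^n_+$ let $\|d\|$ be the least $\tau\ge0$ such that $d\le\tau x$ for some $x\in\mathcal R$. This function is monotone, positively homogeneous and, by convexity, subadditive. Also $\max_id_i\le\|d\|\le\sum_id_i$ and $v^\alpha=1/\|\alpha\|$. With $a=\max_i\alpha_i$, put
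\[
N_k=\{i:2^{-k}a<\alpha_i\le2^{1-k}a\}\quad(1\le k\le q),\qquad b=\max_k2^{-k}a\,\|\one_{N_k}\| .
\]
The claims outside these classes add up to at most $a$, and $a\le2b$ because $N_1\neq\emptyset$. Hence $b\le\|\alpha\|\le(2q+2)b$.

For a nonempty class, $|N_k|/\|\one_{N_k}\|$ is the value of the instance formed by $N_k$ with equal claims. Its EVVs are obtained by giving weight zero to the other agents. Bounding each of these values with ratio $\rho$ bounds $b$ with ratio $\rho$. For the first assertion apply Corollary \ref{cor_det} to each class with at least two agents. For the second let $\rho=60\ell\sqrt{n/m}$. Use the bounds $1$ and $\rho$ for classes of at most $\rho$ agents, and Theorem \ref{teo_up} for the others. The probability of an error is at most $q/\rho^2<1/3$.
\end{proof}

\section*{Appendix}

The proof of Theorem \ref{teo_low} used two laws that are hard to tell apart by tossing coins. Their construction, by matching moments through Chebyshev polynomials, is adapted from Wu and Yang \cite[Section 2]{wy19}, who work with Poisson samples. We prove the version that we need.

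\begin{lem}\label{lem_mom}
Let $1\le L\le s$ be integers and let $0<\xi\le1/(96sL)$. There are probability laws $P,Q$ on $[0,1]$ with
\[
P(\{\xi\})\ge\tfrac12,\qquad\int x\,dP\le L\xi,\qquad Q((0,1])\le48sL\xi ,
\]
and with the following property. Draw a bias from $P$, or from $Q$, and toss a coin with that bias $s$ times. The two resulting laws on $\{0,1\}^s$ are at total variation distance at most $2^{-L}$.
\end{lem}

\begin{proof}
Let $a=L/(24s)$. Put $\varepsilon_0=\varepsilon_L=1/2$ and $\varepsilon_k=1$ for $0<k<L$, and define
\[
x_k=\xi+a\sin^2\frac{k\pi}{2L},\qquad\omega_k=\frac{\varepsilon_k\,\xi}{x_k}\qquad(0\le k\le L).
\]
Then $x_0=\xi$, $\omega_0=1/2$ and $x_k\le2a<1$. Since $\sin(k\pi/(2L))\ge k/L$,
\[
\sum_{k\ge1}\omega_k\le\frac{\xi L^2}{a}\sum_{k\ge1}\frac1{k^2}\le48sL\xi\le\frac12 .
\]
Let $P$ put mass $\omega_k$ at $x_k$ for even $k$, and let $Q$ do so for odd $k$. Both put their remaining mass at $0$. As $\sum_k\omega_kx_k=L\xi$, the three stated inequalities hold.

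For integers $0\le r<L$ we have
\[
\sum_{k=0}^L\varepsilon_k(-1)^k\cos\frac{rk\pi}{L}=\frac12\sum_{k=0}^{2L-1}\big(-e^{\mathrm i r\pi/L}\big)^k=0 .
\]
Each $x_k$ is the same affine function of $\cos(k\pi/L)$. For $1\le r\le L$, the sequence $(x_k^{r-1})_k$ is therefore a linear combination of these cosine sequences, and
\[
\int x^r\,d(P-Q)=\xi\sum_{k=0}^L\varepsilon_k(-1)^kx_k^{r-1}=0 .
\]
The integral also vanishes for $r=0$. For $r>L$ its absolute value is at most $(2a)^r$.

A string with $j$ ones has probability $x^j(1-x)^{s-j}$ under bias $x$. Expand these polynomials in powers of $x$, replace the coefficients by their absolute values, and sum over all strings. The result is $(1+2x)^s$. Hence the $\ell_1$ distance between the two laws is at most
\[
\sum_{r>L}\binom sr2^r(2a)^r\le\sum_{r>L}\Big(\frac{4eas}{r}\Big)^r\le\sum_{r>L}\Big(\frac e6\Big)^r\le2^{-L}.\qedhere
\]
\end{proof}

\end{document}
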